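# A short proof of asymptotic false discovery rate control for row-wise testing in high-dimensional multivariate regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Xia, Cai & Li (2018) proposed a multiple test for the rows of a high-dimensional regression coefficient matrix and showed that it controls the false discovery proportion and rate asymptotically. This paper gives a short, self-contained proof. The assumptions are a subset of theirs: a fixed number of responses, independent and identically distributed sub-Gaussian errors, sub-Gaussian covariates with a well-conditioned covariance matrix, bounded coefficients and response variances, sufficiently accurate initial estimators, and $\log p=o(n^{1/5})$ for $p$ covariates and $n$ observations. The number of false rejections is bracketed by smooth counts. Their first two moments follow from Taylor's formula and one Gaussian covariance inequality. No truncation, moderate deviation theorem or classification of pairs by correlation is required. The original requirement that $p$ grow at most polynomially in $n$ is removed.

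*Some key words*: False discovery proportion; Hermite expansion; Inverse regression; Lindeberg replacement; Row-wise multiple testing.

## 1. INTRODUCTION

Genomic studies often record several phenotypes for each subject and ask which of many candidate regulators affect at least one of them. With $n$ subjects, $D$ responses and $p$ covariates, a standard model is

$$Y=\mu+XB+\Upsilon. \tag{1}$$

Here $\mu\in\mathbb R^{n\times D}$ has identical rows, $B\in\mathbb R^{p\times D}$ is unknown and $D$ is fixed. The rows of $X$ are independent and identically distributed with precision matrix $\Omega=(\omega_{i,j})$. The entries $\epsilon_{k,d}$ of $\Upsilon$ are independent of $X$ and of one another, and have a common distribution with mean zero and variance $\sigma_\epsilon^2$. Finding the relevant covariates amounts to testing

$$H_{0,i}:B_{i,\cdot}=0\qquad(i=1,\ldots,p). \tag{2}$$

Xia et al. (2018) constructed a chi-squared statistic for each row and a data-dependent rejection threshold. Their main result, Theorem 3 of that paper, is that the procedure controls the false discovery proportion and rate asymptotically.

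Their proof follows the scheme of Liu (2013). It takes a linear expansion of the statistics from an unpublished manuscript of W. Liu and S. Luo, truncates the summands, and applies the Gaussian approximation theorem of Zaitsev (1987). It then works on a grid of thresholds with vanishing mesh and separates pairs of hypotheses into identical, strongly correlated and weakly correlated ones, using joint tail estimates of Berman (1962) and Liu (2013). Javanmard & Javadi (2019) analysed the debiased lasso with Liu's estimates and a similar separation. Sun et al. (2022) obtained error rate control in a different, confounded, model when $(\log p)^{7+\delta}=O(n)$ for some $\delta>0$.

Recent work treats the Benjamini–Hochberg procedure with exactly Gaussian statistics. Dobriban (2026) showed that correlation can raise its false discovery rate above the nominal level $\alpha$. Wei (2026) proved a bound of order $\alpha\log(1/\alpha)$ under arbitrary correlation, which also covers chi-squared tests. The closest argument to our counting step is that of Shang & Guo (2026), who combined dyadic significance levels, Hermite expansions and Chebyshev's inequality to obtain a dimension-free bound under decaying correlations. These bounds exceed $\alpha$ and concern Gaussian statistics, so they do not give the theorem considered here.

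We avoid approximating joint tail probabilities altogether. Each rejection indicator is replaced by a positive function whose logarithm has controlled derivatives. For such a function, exchanging one summand for a normal vector multiplies the expectation by a factor close to one, however small that expectation is. Products of these functions have the same property, so second moments need no further work. The functions are also even, so their Gaussian covariances are bounded by squared correlations, and the eigenvalue condition makes those summable. Finally, one geometric grid of significance levels absorbs the smoothing error, the estimation error and the supremum over thresholds.

The ingredients have precedents. The replacement method is due to Lindeberg (1922), and Eichelsbacher & Löwe (2017) used it with ratios of moment generating functions. Bounding derivatives by quantities that are stable under small shifts is familiar from the smooth maximum of Chernozhukov et al. (2013). The covariance inequality is classical (Lancaster, 1957; Arcones, 1994), and Guo & Zhang (2022) give a spectral version. Our expansion of the statistics condenses the calculation of Liu (2013, §6.1). What we add is the choice of test functions and the resulting short route to the theorem.

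Theorem 2 below contains Theorem 3 of Xia et al. (2018), and their Theorems 1 and 4 follow in a few further lines. All lemmas are proved in the Appendix from textbook facts.

## 2. ROW-WISE TEST STATISTICS

### 2.1. Notation and definitions

Write $|a|$ for the Euclidean norm of a vector, $|a|_1$ for its $l_1$-norm and $a_{-i}$ for the vector without its $i$th entry. For a set, $|\cdot|$ is the cardinality. Put $\ell=\log p$. Limits are taken as $n,p\to\infty$, and $c$ and $C$ denote positive constants, free of $n$ and $p$, that may change between occurrences. For $s\ge0$, let

$$G_D(s)=\mathrm{pr}(\chi^2_D\ge s^2),\qquad G(s)=G_1(s)=2\{1-\Phi(s)\}.$$

A generic observation from (1), centred at its expectation, is denoted by $x\in\mathbb R^p$, $\epsilon=(\epsilon_1,\ldots,\epsilon_D)^{\mathrm T}$ and $y_d=x^{\mathrm T}B_{\cdot,d}+\epsilon_d$. For linear combinations $u$ and $v$ of these variables, with values $u_k$ and $v_k$ on subject $k$, define

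$$\langle u,v\rangle=\mathrm{cov}(u,v),\qquad \langle u,v\rangle_n=\frac1n\sum_{k=1}^n(u_k-\bar u)(v_k-\bar v).$$

Coefficients that depend on the data are held fixed when computing $\langle u,v\rangle$.

### 2.2. Construction of the statistics

We recall the construction of Xia et al. (2018). The inverse regression of $x_i$ on the $d$th response and the other covariates is

$$x_i=(y_d,x_{-i}^{\mathrm T})\gamma_{i,d}+\eta_{i,d},$$

where $\eta_{i,d}$ is uncorrelated with $y_d$ and $x_{-i}$. Let $\sigma_{i,d}^2=\mathrm{var}(\eta_{i,d})$, and let $\gamma_{i,1,d}$ be the coefficient of $y_d$. The initial estimators $\hat B$ and $\hat\gamma_{i,d}$ may be any for which

$$\begin{aligned}
\max_{i,d}\big(|\hat B_{\cdot,d}-B_{\cdot,d}|_1+|\hat\gamma_{i,d}-\gamma_{i,d}|_1\big)&=O_p(a_{n1}), & a_{n1}&=o(\ell^{-1}),\\
\max_{i,d}\big(|\hat B_{\cdot,d}-B_{\cdot,d}|+|\hat\gamma_{i,d}-\gamma_{i,d}|\big)&=O_p(a_{n2}), & a_{n2}^2&=o\{(n\ell)^{-1/2}\}.
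\end{aligned}\tag{3}$$

These rates are part of conditions (7) and (9) of that paper, which all of its theorems assume.

The residuals are $\hat\epsilon_d=y_d-x^{\mathrm T}\hat B_{\cdot,d}$ and $\hat\eta_{i,d}=x_i-(y_d,x_{-i}^{\mathrm T})\hat\gamma_{i,d}$. They enter only through sample covariances, so the unknown expectations play no role. Set

$$\hat\sigma_\epsilon^2=\frac1D\sum_{d=1}^D\langle\hat\epsilon_d,\hat\epsilon_d\rangle_n,\qquad \hat\sigma_{i,d}^2=\langle\hat\eta_{i,d},\hat\eta_{i,d}\rangle_n,$$

$$\hat r_{i,d}=\langle\hat\epsilon_d,\hat\eta_{i,d}\rangle_n+\hat\sigma_\epsilon^2\hat\gamma_{i,1,d}+\hat\sigma_{i,d}^2\hat B_{i,d}.$$

Let $\theta_{i,d}=(\sigma_\epsilon^2/\sigma_{i,d}^2+B_{i,d}^2)/n$ and $\hat\theta_{i,d}=(\hat\sigma_\epsilon^2/\hat\sigma_{i,d}^2+\hat B_{i,d}^2)/n$. The statistics for row $i$ are

$$W_{i,d}=\frac{\hat r_{i,d}}{\hat\sigma_{i,d}^2\hat\theta_{i,d}^{1/2}},\qquad S_i=|W_i|^2,\qquad Q_i=G^{-1}\{G_D(|W_i|)\}, \tag{4}$$

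where $W_i=(W_{i,1},\ldots,W_{i,D})^{\mathrm T}$.

### 2.3. Conditions and null distribution

We use the first two regularity conditions of Xia et al. (2018), with all bounds understood to be uniform in $n$ and $p$.

*Condition* 1. The dimension satisfies $\log p=o(n^{1/5})$. For constants $C_0,C_1,C_2>0$, the eigenvalues of $\Omega$ lie in $[C_0^{-1},C_0]$, $\sigma_\epsilon^2$ lies in $[C_1^{-1},C_1]$, and every $|B_{i,d}|$ and $\mathrm{var}(y_d)$ is at most $C_2$.

*Condition* 2. For some constant $M>0$, we have $E\exp(M\epsilon_d^2)\le C$, and $E\exp\{M(a^{\mathrm T}x)^2\}\le C$ whenever $\mathrm{var}(a^{\mathrm T}x)=1$.

Their version of Condition 2 concerns the uncentred covariates, and implies ours after a change of constants. The next result is their Theorem 1.

**THEOREM 1.** *Assume Conditions 1 and 2 and (3). If $H_{0,i}$ is true, then $S_i$ converges in distribution to $\chi_D^2$.*

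## 3. MULTIPLE TESTING AND ITS ERROR RATES

### 3.1. The procedure

Let $\mathcal H_0$ index the true hypotheses in (2), and put $p_0=|\mathcal H_0|$. At threshold $t$, the numbers of rejections and false rejections are

$$R(t)=\sum_{i=1}^pI(Q_i\ge t),\qquad R_0(t)=\sum_{i\in\mathcal H_0}I(Q_i\ge t).$$

Write $t_p=(2\ell-2\log\ell)^{1/2}$ and $t_p^*=(2\ell)^{1/2}$. For a fixed $\alpha\in[0,1]$, the procedure of Xia et al. (2018) is as follows.

*Step* 1. Compute $Q_1,\ldots,Q_p$ from (4).

*Step* 2. Let $\mathcal T$ be the set of $t\in[0,t_p]$ such that $pG(t)\le\alpha\{R(t)\vee1\}$. Take $\hat t=\inf\mathcal T$ if $\mathcal T$ is nonempty, and $\hat t=t_p^*$ otherwise.

*Step* 3. Reject every $H_{0,i}$ with $Q_i\ge\hat t$.

Its false discovery proportion is $\mathrm{FDP}=R_0(\hat t)/\{R(\hat t)\vee1\}$, and its false discovery rate is $\mathrm{FDR}=E(\mathrm{FDP})$.

### 3.2. Error rate control

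The main theorem needs no more assumptions than the limit law for a single row.

**THEOREM 2.** *Assume Conditions 1 and 2 and (3). Then*

$$\sup_{0\le t\le t_p}\left|\frac{R_0(t)}{pG(t)}-\frac{p_0}{p}\right|=o_p(1),\qquad \mathrm{pr}\{R_0(t_p^*)=0\}\to1, \tag{5}$$

*and*

$$\mathrm{FDP}=\frac{\alpha p_0}{p}\,I(\mathcal T\ne\emptyset)+o_p(1). \tag{6}$$

*In particular, $\limsup\mathrm{FDR}\le\alpha$, and $\mathrm{pr}(\mathrm{FDP}\le\alpha+\delta)\to1$ for every $\delta>0$.*

*Remark* 1. The last sentence is the conclusion of Theorem 3 of Xia et al. (2018). That theorem also assumes that $p\le cn^r$ for some $r>0$ and that $p_0\asymp p$. It further requires the quantities $\xi_{i,j}=\omega_{i,j}/(\omega_{i,i}\omega_{j,j})^{1/2}$, $i\neq j$, to be bounded away from $\pm1$, with few large values in any null row.

The two restrictions on $\xi_{i,j}$ already follow from Condition 1. The smallest eigenvalue of $(\xi_{i,j})$ is at least $C_0^{-2}$, so $|\xi_{i,j}|\le1-C_0^{-2}$ for $i\neq j$. Moreover,

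$$\sum_{j=1}^p\xi_{i,j}^2\le C_0^2(\Omega^2)_{i,i}\le C_0^4, \tag{7}$$

so at most $C_0^4u^{-2}$ entries of a row have magnitude $u$ or more. Our proof controls dependence between rows through (7) alone.

When there are enough strong signals, the indicator in (6) can be removed. This gives Theorem 4 of Xia et al. (2018), again without the polynomial bound on $p$.

**THEOREM 3.** *Assume Conditions 1 and 2 and (3), and let $\alpha>0$ and $p_0\ge cp$. Suppose that, for some $\rho,\delta>0$, the set*

$$\mathcal S_\rho=\Big\{i:\max_d|B_{i,d}|/\theta_{i,d}^{1/2}\ge\ell^{1/2+\rho}\Big\}$$

*has at least $\{1/(\pi^{1/2}\alpha)+\delta\}\ell^{1/2}$ elements. Then $\mathrm{FDP}/(\alpha p_0/p)\to1$ in probability and $\mathrm{FDR}/(\alpha p_0/p)\to1$.*

*Remark* 2. The proof uses $O(\ell)$ grid points and incurs a relative Gaussian approximation error $O(\ell^{3/2}n^{-1/2})$ at each. The total is $O\{(\ell^5/n)^{1/2}\}$, which is why the growth rate in Condition 1 suffices.

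## APPENDIX

### *Technical lemmas*

Define $\zeta_i=(\Omega x)_i\,\epsilon/(\omega_{i,i}^{1/2}\sigma_\epsilon)\in\mathbb R^D$. Let $\zeta_{k,i}$ be its value on subject $k$, and put $V_i=n^{-1/2}\sum_{k=1}^n\zeta_{k,i}$. Conditions 1 and 2 and the independence of $x$ and $\epsilon$ give

$$E\zeta_i=0,\qquad E(\zeta_i\zeta_{i'}^{\mathrm T})=\xi_{i,i'}I_D,\qquad E\exp(c|\zeta_i|)\le C. \tag{A1}$$

The first lemma is the only place where the estimators appear.

**LEMMA A1.** *Under Conditions 1 and 2 and (3), $\max_{i\in\mathcal H_0}|W_i-V_i|=o_p(\ell^{-1/2})$. Also, uniformly over all $i$ and $d$,*

$$W_{i,d}=\{1+o_p(1)\}B_{i,d}/\theta_{i,d}^{1/2}+O_p(\ell^{1/2}).$$

*Proof.* All remainders below are uniform in $i$ and $d$. The variable $(\Omega x)_i-B_{i,d}\epsilon_d/\sigma_\epsilon^2$ is uncorrelated with $y_d$ and $x_{-i}$. When it is written in terms of $y_d$ and $x$, the coefficient of $x_i$ is $\omega_{i,i}+B_{i,d}^2/\sigma_\epsilon^2$, which is also its variance. Hence

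$$\sigma_{i,d}^{-2}=\omega_{i,i}+\frac{B_{i,d}^2}{\sigma_\epsilon^2},\qquad \eta_{i,d}=\sigma_{i,d}^2\Big\{(\Omega x)_i-\frac{B_{i,d}\epsilon_d}{\sigma_\epsilon^2}\Big\},\qquad \gamma_{i,1,d}=\frac{\sigma_{i,d}^2B_{i,d}}{\sigma_\epsilon^2}. \tag{A2}$$

In particular, $\sigma_{i,d}^2$ and $n\theta_{i,d}$ are bounded away from zero and infinity.

Each of the $O(p)$ variables $x_i,y_d,\epsilon_d,\eta_{i,d}$ has bounded variance and is the sum of a linear form in $x$ and an independent multiple of an error. They are therefore uniformly sub-Gaussian, and their products are uniformly sub-exponential. Bernstein's inequality states that the mean of $n$ independent centred variables with $E\exp(|Z_k|/K)\le2$ satisfies $\mathrm{pr}(|\bar Z|\ge u)\le2\exp(-cnu^2/K^2)$ for $0\le u\le K$ (Vershynin, 2018, §2.8). By a union bound, all sample means, second moments and covariances of these variables are within $O_p\{(\ell/n)^{1/2}\}$ of their population values.

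Write $\hat\epsilon_d=\epsilon_d-\epsilon_d'$ and $\hat\eta_{i,d}=\eta_{i,d}-\eta_{i,d}'$. By (3) and Condition 1, the primed terms are linear combinations of $y_d$ and $x$ with coefficient $l_1$-norm $O_p(a_{n1})$ and population variance $O_p(a_{n2}^2)$. For $u,v\in\{\epsilon_d,\eta_{i,d}\}$, bilinearity therefore gives

$$\langle u-u',v-v'\rangle_n=\langle u,v\rangle_n-\langle u,v'\rangle-\langle u',v\rangle+o_p\{(n\ell)^{-1/2}\}, \tag{A3}$$

because the remainder is $O_p\{(a_{n1}+a_{n1}^2)(\ell/n)^{1/2}+a_{n2}^2\}$. Each error is uncorrelated with its own regressors, so $\langle\epsilon_d,\epsilon_d'\rangle=\langle\eta_{i,d},\eta_{i,d}'\rangle=0$ and

$$\langle\epsilon_d,\eta_{i,d}'\rangle=\sigma_\epsilon^2(\hat\gamma_{i,1,d}-\gamma_{i,1,d}),\qquad \langle\epsilon_d',\eta_{i,d}\rangle=\sigma_{i,d}^2(\hat B_{i,d}-B_{i,d}).$$

Taking $u=v$ in (A3) shows that $\hat\sigma_\epsilon^2$ and $\hat\sigma_{i,d}^2$ have errors $O_p\{(\ell/n)^{1/2}\}$. Taking $u\ne v$, and using $a_{n1}(\ell/n)^{1/2}=o\{(n\ell)^{-1/2}\}$, then gives

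$$\hat r_{i,d}=\langle\epsilon_d,\eta_{i,d}\rangle_n+\hat\sigma_\epsilon^2\gamma_{i,1,d}+\hat\sigma_{i,d}^2B_{i,d}+o_p\{(n\ell)^{-1/2}\}. \tag{A4}$$

Since $(\ell/n)^{1/2}+a_{n1}=o(\ell^{-1})$, the denominator of $W_{i,d}$ equals $\sigma_{i,d}^2\theta_{i,d}^{1/2}\{1+o_p(\ell^{-1})\}$.

If $i\in\mathcal H_0$, the two middle terms of (A4) vanish. The product of sample means in the first term is $O_p(\ell/n)=o_p\{(n\ell)^{-1/2}\}$. Thus (A2) gives

$$W_{i,d}=\{1+o_p(\ell^{-1})\}\{V_{i,d}+o_p(\ell^{-1/2})\}.$$

The bound on sample second moments shows that $V_{i,d}=O_p(\ell^{1/2})$, which proves the first claim.

For general $i$, (A2) gives $\langle\epsilon_d,\eta_{i,d}\rangle=-\sigma_\epsilon^2\gamma_{i,1,d}$. Hence (A4) reduces to $\hat r_{i,d}=\sigma_{i,d}^2B_{i,d}+O_p\{(\ell/n)^{1/2}\}$, which proves the second claim. $\square$

The next lemma is Lindeberg's argument with relative errors.

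**LEMMA A2.** *Let $Z_1,\ldots,Z_n\in\mathbb R^m$ be independent, identically distributed and centred, with $E\exp(|Z_1|/K)\le K$. Let $N$ be centred normal with the same, possibly singular, covariance matrix. Let $g:\mathbb R^m\to(0,1]$ be smooth, with all partial derivatives of $\log g$ of order $r=1,2,3$ bounded in magnitude by $KL^r$, where $L\ge1$. There are $c,C>0$, depending only on $m$ and $K$, such that if $\kappa=L^3n^{-1/2}\le c$, then*

$$\left|\frac{Eg(n^{-1/2}\sum_kZ_k)}{Eg(N)}-1\right|\le C\kappa.$$

*Proof.* The assumptions give $e^{-CL|w|}\le g(z+w)/g(z)\le e^{CL|w|}$, and they bound the third derivatives of $g$ by $CL^3g$. So $g(z+w)$ differs from its quadratic Taylor polynomial at $z$ by at most $CL^3|w|^3e^{CL|w|}g(z)$.

The first two moments of $Z_1$ and $N$ agree, and $Ln^{-1/2}\le\kappa$ is small. Therefore, for every $z$,

$$\big|Eg(z+n^{-1/2}Z_1)-Eg(z+n^{-1/2}N)\big|\le\frac{C\kappa}{n}\,g(z)\le\frac{2C\kappa}{n}\,Eg(z+n^{-1/2}N).$$

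The last step uses $E\exp(-CLn^{-1/2}|N|)\ge1/2$.

Now replace the $Z_k$, one at a time, by independent copies of $N$. At each replacement, condition on the other summands and take $z$ to be their sum divided by $n^{1/2}$. The expectation changes by a factor $1+O(\kappa/n)$, and the product of the $n$ factors is $1+O(\kappa)$. $\square$

The third lemma is a case of the Hermite rank inequality (Arcones, 1994, Lemma 1). We include its proof.

**LEMMA A3.** *Let $N$ and $N'$ be jointly normal, each $N(0,I_D)$, with cross-covariance $\xi I_D$. If $f:\mathbb R^D\to[0,1]$ is measurable and even, then $\mathrm{cov}\{f(N),f(N')\}\le\xi^2Ef(N)$.*

*Proof.* Expand $f=\sum_ab_aP_a$ in the orthonormal Hermite basis, indexed by multi-indices $a$. Comparing coefficients in

$$E\exp(u^{\mathrm T}N-|u|^2/2+v^{\mathrm T}N'-|v|^2/2)=\exp(\xi u^{\mathrm T}v)$$

gives $E\{P_a(N)P_{a'}(N')\}=\xi^{|a|_1}I(a=a')$. An even function has no terms of degree one. The covariance is therefore $\sum_{|a|_1\ge2}b_a^2\xi^{|a|_1}\le\xi^2Ef^2(N)\le\xi^2Ef(N)$. $\square$

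It remains to construct the test functions. Fix $q\in[3/4,1)$ and put $\beta=q(1-q)$. From now on, constants may depend on $q$. Let $J=O(\ell)$ be the largest integer with $q^J\ge p^{-2}$, and define $0=s_0<\cdots<s_J$ by $G_D(s_j)=q^j$.

**LEMMA A4.** *There is $h=c\ell^{-1/2}$ such that $s_{j+1}-s_j\ge2h$ for $0\le j<J$. There are also smooth even functions $f_j:\mathbb R^D\to(0,1]$, $j<J$, equal to one for $j<0$, such that for $0\le j<J$:*

(a) *the partial derivatives of $\log f_j$ of order $r=1,2,3$ are at most $C\ell^{r/2}$ in magnitude;*

(b) $I(|z|\ge s_{j+1})\le f_j(z)\le I(|z|\ge s_j)+\beta f_{j-1}(z)$;

(c) *the mean $\nu_j=Ef_j(N)$, where $N\sim N(0,I_D)$, satisfies $q^{j+1}\le\nu_j\le q^{j-1}$.*

*Proof.* Markov's inequality gives

$$G_D(s)\le2^{D/2}e^{-s^2/4}, \tag{A5}$$

so $s_J\le C\ell^{1/2}$. The density $\psi(s)$ of $|N|$ is proportional to $s^{D-1}e^{-s^2/2}$, and is at least $\psi(s)/e$ throughout $[s,s+(1+s)^{-1}]$. Hence $\psi(s)/G_D(s)\le e(1+s)$. Integrating over $[s_j,s_{j+1}]$ gives $\log(1/q)\le C\ell^{1/2}(s_{j+1}-s_j)$, which is the claim on spacings.

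Fix a smooth function $\phi$ with $0\le\phi(w)\le\max(w,0)$ for all $w$ and $\phi(w)=w$ for $w\ge1$. For $0\le j<J$, define

$$f_j(z)=\beta^{\phi\{w_j(z)\}},\qquad w_j(z)=s_{j+1}/h-(1+|z/h|^2)^{1/2}.$$

Both $\phi$ and $z\mapsto(1+|z|^2)^{1/2}$ have bounded derivatives of orders one to three, which gives (a).

If $|z|\ge s_{j+1}$, then $w_j\le0$ and $f_j=1$. If $|z|<s_j$, then $w_j\ge1$ and $w_{j-1}\le w_j-2$. In that case $\phi(w_{j-1})\le\phi(w_j)-1$, so $f_j\le\beta f_{j-1}$. Together with $0<f_j\le1$, these facts give (b).

Taking expectations in (b) gives $q^{j+1}\le\nu_j\le q^j+\beta\nu_{j-1}$. Since $\nu_0\le1$ and $q^j+\beta q^{j-2}=q^{j-1}$, part (c) follows by induction. $\square$

### *Proof of Theorem 1*

By (A1) and Lyapunov's central limit theorem, $V_i$ converges in distribution to $N(0,I_D)$. By Lemma A1, so does $W_i$. $\square$

### *Proof of Theorem 2*

We bracket $R_0(t)$ by smooth counts, show that these counts concentrate, and then evaluate at $\hat t$. The normal tail formula $G(t)\sim(2/\pi)^{1/2}t^{-1}e^{-t^2/2}$ gives

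$$pG(t_p)\sim(\ell/\pi)^{1/2}\to\infty,\qquad pG(t_p^*)\sim(\pi\ell)^{-1/2}\to0. \tag{A6}$$

Put $F_j=\sum_{i\in\mathcal H_0}f_j(V_i)$. For $0\le t\le t_p^*$, define $j=j(t)\ge0$ by $q^{j+1}<G(t)\le q^j$. By (A6), $j+2<J$ for all such $t$ once $p$ is large. By (4),

$$|W_i|\ge s_{j+1}\ \Longrightarrow\ Q_i\ge t\ \Longrightarrow\ |W_i|\ge s_j.$$

Lemma A1 shows that, with probability tending to one, $|W_i-V_i|\le h$ for every $i\in\mathcal H_0$. Passing from $W_i$ to $V_i$ then costs at most one grid step. On this event, Lemma A4(b) gives

$$F_{j(t)+2}-\beta F_{j(t)+1}\le R_0(t)\le F_{j(t)-2}\qquad(0\le t\le t_p^*). \tag{A7}$$

For $j(t)<2$ the upper bound is simply $p_0$.

Let $\kappa=\ell^{3/2}n^{-1/2}$. Apply Lemma A2, with $L=\ell^{1/2}$, to $f_j(V_i)$ and to $f_j(V_i)f_j(V_{i'})$, including the case $i=i'$. Its hypotheses hold by (A1) and Lemma A4(a). Lemma A3 and (7) bound the resulting Gaussian moments, so that, uniformly in $0\le j<J$,

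$$EF_j=\{1+O(\kappa)\}p_0\nu_j,\qquad EF_j^2\le(1+C\kappa)(p_0^2\nu_j^2+C_0^4p_0\nu_j). \tag{A8}$$

Thus $E(F_j-p_0\nu_j)^2\le C(pq^j+\kappa p^2q^{2j})$. Summing a geometric series gives

$$E\sum_{j=0}^{j(t_p)+2}\left(\frac{F_j-p_0\nu_j}{pq^j}\right)^2\le C\sum_{j=0}^{j(t_p)+2}\left(\frac1{pq^j}+\kappa\right)\le\frac{C}{pG(t_p)}+C\Big(\frac{\ell^5}{n}\Big)^{1/2}\to0.$$

Hence $F_j=p_0\nu_j+o_p(pq^j)$ uniformly in $0\le j\le j(t_p)+2$. Substitute this into (A7) and use Lemma A4(c). Uniformly in $0\le t\le t_p$,

$$(q^3-\beta)\frac{p_0}{p}-o_p(1)\le\frac{R_0(t)}{pG(t)}\le q^{-4}\frac{p_0}{p}+o_p(1).$$

This holds for each fixed $q$, and both $q^3-\beta$ and $q^{-4}$ tend to one as $q\uparrow1$. The first part of (5) follows. For the second part, (A6)–(A8) and Markov's inequality give

$$\mathrm{pr}\{R_0(t_p^*)\ge1\}\le EF_{j(t_p^*)-2}+o(1)\le CpG(t_p^*)+o(1)\to0.$$

Suppose that $\mathcal T\ne\emptyset$. Since $G$ is continuous and $R$ is nonincreasing, approaching $\hat t$ from within $\mathcal T$ gives $pG(\hat t)\le\alpha\{R(\hat t)\vee1\}$. Approaching it from below gives the reverse inequality, which is immediate if $\hat t=0$. Therefore

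$$\mathrm{FDP}=\alpha\,\frac{R_0(\hat t)}{pG(\hat t)},\qquad \hat t\le t_p.$$

If instead $\mathcal T=\emptyset$, then $\mathrm{FDP}\le R_0(t_p^*)$. So (5) implies (6). The remainder in (6) is bounded by one in magnitude, so its expectation tends to zero. Both final assertions follow. $\square$

### *Proof of Theorem 3*

By Lemma A1, with probability tending to one, $|W_i|\ge\ell^{1/2+\rho}/2$ for every $i\in\mathcal S_\rho$. By (A5) and (A6), $G_D(\ell^{1/2+\rho}/2)\le G(t_p)$ for large $p$. Hence, with probability tending to one,

$$\alpha R(t_p)\ge\alpha|\mathcal S_\rho|\ge(\pi^{-1/2}+\alpha\delta)\ell^{1/2}\ge pG(t_p),$$

that is, $t_p\in\mathcal T$. By (6), $\mathrm{FDP}-\alpha p_0/p$ tends to zero in probability and, being bounded, in mean. Dividing by $\alpha p_0/p\ge\alpha c$ completes the proof. $\square$

## REFERENCES

ARCONES, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Prob.* **22**, 2242–74.

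BERMAN, S. M. (1962). A law of large numbers for the maximum in a stationary Gaussian sequence. *Ann. Math. Statist.* **33**, 93–7.

CHERNOZHUKOV, V., CHETVERIKOV, D. & KATO, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–819.

DOBRIBAN, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. *arXiv:* 2607.12208.

EICHELSBACHER, P. & LÖWE, M. (2017). Lindeberg's method for moderate deviations and random summation. *arXiv:* 1705.03837.

GUO, Z. & ZHANG, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stoch. Proces. Appl.* **150**, 1037–58.

JAVANMARD, A. & JAVADI, H. (2019). False discovery rate control via debiased lasso. *Electron. J. Statist.* **13**, 1212–53.

LANCASTER, H. O. (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* **44**, 289–92.

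LINDEBERG, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15**, 211–25.

LIU, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* **41**, 2948–78.

SHANG, Z. & GUO, W. (2026). A dimension-free bound on the FDR of the Benjamini–Hochberg procedure under slowly decaying Gaussian correlations. *arXiv:* 2611.32898.

SUN, Y., MA, L. & XIA, Y. (2022). A decorrelating and debiasing approach to simultaneous inference for high-dimensional confounded models. *arXiv:* 2208.08754.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

WEI, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. *arXiv:* 2611.40273.

XIA, Y., CAI, T. T. & LI, H. (2018). Joint testing and false discovery rate control in high-dimensional multivariate regression. *Biometrika* **105**, 249–69.

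ZAITSEV, A. Y. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Prob. Theory Rel. Fields* **74**, 535–66.
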